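# A Sharp Threshold for Local Convergence of Continual Learning in Homogeneous Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Schliserman, Buzaglo, Evron and Soudry (2026) showed that continual classification with a *smooth* homogeneous model converges when it starts near a joint solution. We determine exactly when smoothness can be dropped. For $M$ tasks and condition number $\kappa$, a uniform local guarantee survives if and only if $\kappa^2<2+2/(M-2)$. At and above this threshold, a two-parameter max-pooling network can start arbitrarily close to a joint solution, classify every sample correctly, and still be driven into permanent misclassification. The same failure occurs in a fully connected ReLU network with three tasks, three neurons and all weights trained. Finally, for smooth models, we enlarge the known convergence radius by a factor of order $M^2\kappa^2$, improve the cyclic rate by a factor of order $M$, and give matching lower bounds.

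## 1 Introduction

A continual learner fits one task at a time, and each fit may undo the earlier ones. A basic question is whether revisiting tasks eventually repairs the damage. For linear models it does, because learning reduces to projections onto convex sets (Evron et al., 2022, 2023).

Schliserman et al. (2026) extended this reduction to homogeneous networks. As regularization vanishes, learning task $\tau(t)$ becomes a projection onto its nonconvex margin set:
$$\Theta_t\in\operatorname*{argmin}_{\Theta\in\mathcal C_{\tau(t)}}\|\Theta-\Theta_{t-1}\|.\tag{1}$$
They showed that (1) can fail globally but converges linearly near a joint solution $\Theta^\star$. For a model of degree $r$ that is $G$-Lipschitz and $\beta$-smooth, their rate and radius are governed by
$$\kappa\triangleq\frac{G\|\Theta^\star\|}{r},\qquad \varrho\triangleq\frac{r}{\beta\|\Theta^\star\|}.$$

This local theorem is motivated by finetuning a good pretrained model, yet it excludes ReLU and max-pooling. The exclusion might look technical. The rate does not involve $\beta$, and projections onto two transversal sets converge locally without any smoothness (Drusvyatskiy et al., 2015). We show that from three tasks on, the obstruction is real, and we locate where it begins:
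$$\kappa_M\triangleq\sqrt{2+\frac{2}{M-2}},\qquad \kappa_2=\infty,\quad\kappa_3=2,\quad\kappa_4=\sqrt3,\quad \kappa_M\downarrow\sqrt2 .$$

**Table 1.** Local guarantees, up to absolute constants.

| Setting | Radius | Cyclic iterations to halve the error |
|---|---|---|
| Smooth (Schliserman et al., 2026) | $\varrho/(M^2\kappa^2)$ | $M^2\kappa^2$ |
| Smooth (Theorem 4) | $\varrho$, tight | $M\kappa^2$, tight |
| Nonsmooth, $\kappa<\kappa_M$ (Theorem 1a) | uniform | bounded in terms of $M,\kappa$ |
| Nonsmooth, $\kappa\ge\kappa_M$ (Theorem 1b) | no uniform radius | may never converge |

**Summary of contributions.**

1. We prove that $\kappa_M$ is the exact threshold for uniform local convergence without smoothness.
2. We realize the failure in a standard two-layer ReLU network. With $n$ samples, it can start at distance $2^{-\Omega(n)}$ from a well-conditioned joint solution.
3. We find the optimal radius and rate for smooth models, up to constants.

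## 2 Local Convergence Without Smoothness

**Notation.** We write $[z]_+=\max\{0,z\}$, $\mathcal B_R(\Theta)$ for the closed Euclidean ball, and $d(\Theta,\mathcal C)$ for the distance to a set.

**Models.** A model $f(x;\Theta)$ is continuous in $\Theta$ and satisfies $f(x;c\Theta)=c^rf(x;\Theta)$ for all $c>0$, where $r\ge1$. Our simplest example is the *max-pooling model*, a single convolutional filter $w\in\mathbb R^2$. Its input $x$ is a set of at most three patches in the unit disc, and
$$f(x;w)=\max_{p\in x}\langle p,w\rangle .$$
It has degree $1$ and is globally $1$-Lipschitz.

### 2.1 Setting: Sequential Margin Projections

**Learning setup.** There are $M\ge2$ finite tasks. A sample $(x_i,y_i)$, with $y_i=\pm1$, has margin $g_i(\Theta)=y_if(x_i;\Theta)$. The set $\mathcal C_m$ consists of the parameters with margin at least $1$ on all of task $m$, and $\mathcal C^\star=\bigcap_m\mathcal C_m$. We study (1) with arbitrary tie-breaking. The ordering $\tau$ is *cyclic* if it repeats $1,\dots,M$, and *random* if it is i.i.d. uniform.

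**Assumption 1 (Lipschitz Joint Solution).** There are $\Theta^\star\in\mathcal C^\star$ and $0<R\le\|\Theta^\star\|$ such that every $g_i$ is $G$-Lipschitz on $\mathcal B_R(\Theta^\star)$.

Homogeneity implies $\kappa\ge1$. We impose regularity on a ball because a homogeneous function that is globally Lipschitz and globally smooth is linear.

**Metrics.** We track $d(\Theta_k,\mathcal C^\star)$ and the forgetting $F(\Theta)=\max_i[1-g_i(\Theta)]_+$, where $i$ ranges over all tasks. If $F>1$, some sample is misclassified.

**Definition ($\delta$-Trap).** An instance has a *$\delta$-trap of length $N$* if there is a nonempty open set of initializations in $\mathcal B_\delta(\Theta^\star)$ from which
$$F(\Theta_k)\ge 3/2\qquad\text{for all }k\ge N.$$
This must hold for every tie-breaking rule and every ordering whose first $N$ entries are cyclic.

For $\delta\le R$, such an initialization has margin at least $1-G\delta$ on every sample. After $N$ iterations, no further schedule of tasks restores correct classification.

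### 2.2 Fundamental Result: The Exact Threshold

**Theorem 1 (Sharp Threshold for Local Convergence).**

**(a)** *Let $\kappa<\kappa_M$. There is $c=c(M,\kappa)>0$ such that, under Assumption 1, every $\Theta_0\in\mathcal B_{cR}(\Theta^\star)$ satisfies, for both the cyclic and the random ordering,*
$$\tfrac1G\,\mathbb E F(\Theta_k)\le\mathbb E\,d(\Theta_k,\mathcal C^\star)\le c^{-1}e^{-ck}\,d(\Theta_0,\mathcal C^\star).$$

**(b)** *Let $M\ge3$ and $\kappa\ge\kappa_M$. For every $\delta\in(0,\frac12)$ there are $M$ tasks for the max-pooling model that have a joint solution with $\|\Theta^\star\|\le\kappa$ and a $\delta$-trap. The length of the trap and the number of samples are $O(\log\frac1\delta)$ if $\kappa>\kappa_M$, and $O(\frac1\delta)$ if $\kappa=\kappa_M$. The constants depend only on $M$ and $\kappa$.*

For example, consider three max-pooling tasks. A joint solution with normalized margin above $1/2$ always has a basin whose size depends only on that margin. At normalized margin exactly $1/2$, the basin can be arbitrarily small. The proof is in Appendix A.

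**Comparison to prior work.** The counterexample of Schliserman et al. (2026) has two tasks and stays in an invariant subspace far from $\mathcal C^\star$. Ours starts from an open set arbitrarily close to $\mathcal C^\star$, which part (a) rules out for two tasks with bounded $\kappa$.

The closest precedent for part (a) is Kruger and Thao (2013, Theorem 3). They prove local convergence of cyclic projections when a certain angle constant is below $1/(M-1)$. They also assume that one set is super-regular and that the step lengths obey an inequality in every cycle. Our condition has the same form, with $1-2/\kappa^2$ as the angle constant, and needs neither extra assumption. For $M=2$, part (a) is a uniform version of a special case of Drusvyatskiy et al. (2015).

The main contribution is part (b), which shows that the factor $1/(M-1)$ is necessary for a uniform radius. Spirals and multiscale sets appear in earlier counterexamples for two sets (Bauschke and Noll, 2013; Drusvyatskiy et al., 2015). Those examples are not transversal, whereas ours are uniformly transversal near $\Theta^\star$ by Lemma 5.

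**Proof sketch.** Homogeneity forces every step near $\Theta^\star$ to make an angle of at most about $\arccos(1/\kappa)$ with $\Theta^\star$. Two step directions therefore have inner product at least about $-(1-2/\kappa^2)$. A step of length $s$ removes distance $s$ to the current task and adds at most about $[1-2/\kappa^2]_+\,s$ to each of the other $M-1$. The sum of the distances decreases when
$$(M-1)(1-2/\kappa^2)<1,$$
which is the condition $\kappa<\kappa_M$.

For the converse, we place the iterates on a logarithmic spiral that leaves $\Theta^\star$ at the extreme angle. Each task can be satisfied either by undoing the last $M-1$ steps or by taking one more step outward. At and above the threshold, the outward step is cheaper. The steps grow until they can sustain a stable cycle between two points.

**Remark (Random Ordering).** A random ordering enters the trap with probability at least $M^{-N}$, which is $\delta^{O(1)}$ when $\kappa>\kappa_M$. Hence $\mathbb EF(\Theta_k)\not\to0$, and the threshold is also exact for convergence in expectation.

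**Remark (Higher Degrees).** For every $r\ge1$ and $\kappa>\kappa_M$, there are degree-$r$ models with $\delta$-traps for all $\delta$, with $R$ independent of $\delta$. See the end of Appendix A.3.

The logarithmic sample size in Theorem 1(b) is optimal. Together with the next result, it shows that for $\kappa>\kappa_M$ the worst-case basin for $n$ samples has radius $2^{-\Theta(n)}$.

**Proposition 2 (Exponentially Small Basin).** *Consider max-pooling tasks with $P$ patches in total and a joint solution of norm $\kappa$. If $\|\Theta_0-\Theta^\star\|\le(8\kappa)^{-P-1}$ and every task recurs infinitely often, then (1) converges to a point of $\mathcal C^\star$.*

## 3 Lower Bound: Local Forgetting in Fully Connected ReLU Networks

The failure does not rely on pooling, weight sharing or frozen layers.

**Theorem 3 (Traps in ReLU Networks).** *Let $f(x;\Theta)=\sum_{j=1}^3a_j[\langle w_j,x\rangle]_+$ on $\mathbb R^6$, with all $a_j$ and $w_j$ trained. There is an absolute constant $K$ such that, for every $M\ge3$ and $\delta\in(0,\frac12)$, some $M$ tasks have a joint solution $\Theta^\star$ with a $\delta$-trap. Each task has at most $K\log\frac1\delta$ samples. The input norms, $\|\Theta^\star\|$, and the condition number $\kappa$ (with $R=\|\Theta^\star\|$) are at most $K$.*

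**Proof sketch.** Three neurons that share a filter compute the maximum of two patches. We add $64$ samples to every task that force approximate weight sharing. Each planar iterate is a corner of its feasible set, so the approximation error is reset at every step. The output weights keep growing inside the trap, but their ratios stay bounded. The full proof is in Appendix B.

## 4 Extension: The Optimal Radius and Rate for Smooth Models

We now restore the smoothness hypothesis. Here $\beta$-smooth means that each $\nabla g_i$ is $\beta$-Lipschitz on $\mathcal B_R(\Theta^\star)$.

**Theorem 4 (Tight Local Convergence for Smooth Models).**

**(a)** *Suppose that Assumption 1 holds, the model is $\beta$-smooth, and $\|\Theta_0-\Theta^\star\|\le\frac1{40}\min\{R,\varrho\}$. Then, for both the cyclic and the random ordering,*
$$\tfrac1G\,\mathbb EF(\Theta_k)\le\mathbb E\,d(\Theta_k,\mathcal C^\star)\le4\cdot2^{-k/(50M\kappa^2)}\,d(\Theta_0,\mathcal C^\star).$$

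**(b)** *Let $M\ge3$ and $\kappa>\kappa_M$. There is $C=C(M,\kappa)$ such that, for all large $\beta$, some $\beta$-smooth instance with $r=1$, $R=\|\Theta^\star\|/2$ and condition number at most $\kappa$ has a $C\varrho$-trap. For $\kappa\ge3$, the constant $C$ is absolute.*

**(c)** *For $\kappa\ge2$, there is a linear instance with initializations arbitrarily close to $\Theta^\star$ such that, under both orderings,*
$$\mathbb E\,d(\Theta_k,\mathcal C^\star)\ge(1-2/\kappa^2)^{2\lceil k/M\rceil}d(\Theta_0,\mathcal C^\star)>0.$$

The analysis of Schliserman et al. (2026), which builds on Dao and Phan (2019), lets the distance grow slightly at each step. It then shrinks the radius until a full cycle compensates for this growth. We instead measure distance to a slightly *rescaled* joint solution, whose spare margin absorbs the curvature. This adapts the interior-point argument for convex sets (Motzkin and Schoenberg, 1954; Gubin et al., 1967) and the error bound of Robinson (1975). The proof is in Appendix C.

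## 5 Discussion

**Two tasks are not representative.** With two tasks, every finite condition number gives a uniform basin. With three, an almost perfect initial model can be permanently damaged. Local stability results for pairs of tasks therefore need not extend to longer cycles.

**What remains open.** For fully connected ReLU networks, we place the threshold only between $\kappa_M$ and a large absolute constant. Under a random ordering, we prove failure with positive probability and do not know whether that probability can stay bounded below as $\delta\to0$. Like the convergence theorems they sharpen, our results concern the projection dynamics (1) rather than a fixed regularization strength.

## Appendix A. Proofs for Section 2.2

### A.1 Proof of Theorem 1(a)

**Lemma 5 (Projections Point Outward).** *Let $\Theta'=\Theta+sn$, with $s>0$ and $\|n\|=1$, be a projection of $\Theta$ onto $\mathcal C_m$. If $\Theta'$ is interior to $\mathcal B_R(\Theta^\star)$, then $\langle n,\Theta'\rangle\ge r/G$.*

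*Proof.* For small $h>0$, the point $(1+h)\Theta'-h(r/G)n$ has margins at least $(1+h)^r-hr\ge1$ on task $m$. Its squared distance to $\Theta$ therefore has nonnegative derivative at $h=0$. That derivative is $2s(\langle n,\Theta'\rangle-r/G)$. ∎

Since $\kappa<\kappa_M$, we can choose $\eta\in(0,1/\kappa)$ such that
$$\chi\triangleq[1-2(1/\kappa-\eta)^2]_+\quad\text{satisfies}\quad\vartheta\triangleq1-(M-1)\chi>0 .$$
Points of $U=\mathcal B_{\eta R/2}(\Theta^\star)$ project into $\mathcal B_{\eta R}(\Theta^\star)$. By Lemma 5, every projection direction $n$ from $U$ satisfies $\langle n,\Theta^\star\rangle\ge(1/\kappa-\eta)\|\Theta^\star\|$. Any two such directions have $\|n+n'\|\ge2(1/\kappa-\eta)$, so $\langle n,n'\rangle\ge-\chi$.

Consider a step of length $s$ and direction $n$ from a point of $\mathcal B_{\eta R/4}(\Theta^\star)$. Its segment lies in $U$. At a point of the segment outside $\mathcal C_j$, with projection direction $n'$ toward $\mathcal C_j$, the upper right derivative of $d(\cdot,\mathcal C_j)$ along $n$ is at most $-\langle n,n'\rangle\le\chi$. At almost every point of the segment inside $\mathcal C_j$, the derivative is zero. So the step increases $d(\cdot,\mathcal C_j)$ by at most $\chi s$. With $S_t=\sum_md(\Theta_t,\mathcal C_m)$, this gives
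$$S_t\le S_{t-1}-\vartheta\|\Theta_t-\Theta_{t-1}\|.\tag{2}$$

Suppose $\|\Theta_0-\Theta^\star\|\le\vartheta\eta R/(8M)$. By induction, under any ordering, the path has length at most $S_0/\vartheta\le\eta R/8$ and stays where (2) applies.

A random step from $\Theta_t$ has expected length $S_t/M$. A cycle from $\Theta_t$ visits every set, so its length is at least $S_t/M$. In both cases,
$$\mathbb ES_k\le(1-\vartheta/M)^{\lfloor k/M\rfloor}S_0 .$$
Continuing cyclically from $\Theta_k$ gives a path of length at most $S_k/\vartheta$ that converges to a point of $\mathcal C^\star$. Hence $d(\Theta_k,\mathcal C^\star)\le S_k/\vartheta$. Finally, $S_0\le M\,d(\Theta_0,\mathcal C^\star)$, and $F(\Theta_k)\le G\,d(\Theta_k,\mathcal C^\star)$ by Lipschitz continuity. ∎

### A.2 The Spiral

Identify $\mathbb R^2$ with $\mathbb C$. For $\kappa>\sqrt2$, put $\rho=\sqrt{\kappa^2-1}>1$ and $L=12.5$. For $\ell\in[0,L]$, define
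$$u(\ell)=\rho\ln(1+\ell/\kappa^2),\qquad\gamma(\ell)=(1+\ell/\kappa^2)(1-i\rho)e^{iu(\ell)}.$$
Then $\gamma'=e^{iu}$, $|\gamma(\ell)|=\kappa+\ell/\kappa$, and $u'=\rho/(\kappa|\gamma|)\le\min\{\frac12,\frac1{|\gamma|}\}$. Define also
$$\alpha(\ell)=\arcsin\frac1{|\gamma(\ell)|},\qquad\omega(\ell)=\alpha(0)+\alpha(\ell),\qquad\varphi(\ell)=u(\ell)+\omega(\ell)-\pi .$$
Since $|\alpha'|\le1/(\kappa\rho|\gamma|)<u'$, the function $\varphi$ is strictly increasing.

Fix $M\ge3$. Call $\kappa$ *admissible* if $\kappa\ge\kappa_M$, $\varphi(L)<0$, and either $M=3$ or $\kappa\le2$.

**Lemma 6 (Admissible Values).** *Every $\kappa\ge\kappa_M$ sufficiently close to $\kappa_M$ is admissible. For $M=3$, so is every sufficiently large $\kappa$.*

*Proof.* Let $\kappa\le2$ and $X=1+L/\kappa^2\ge4.125$. The derivative of $u(L)+\alpha(0)$ with respect to $\rho$ is
$$\ln X-2(1-\kappa^{-2})(1-X^{-1})-\kappa^{-2}\ \ge\ \ln X-\tfrac32(1-X^{-1})-\tfrac14 .$$
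The right side increases with $X$ and exceeds $0.03$ at $X=4.125$. The term $\alpha(L)$ also increases with $\kappa$ on this range. Hence
$$\varphi(L)+\pi\le\sqrt3\ln4.125+\tfrac\pi6+\arcsin\tfrac1{8.25}<3.1 .$$
By continuity, $\varphi(L)<0$ slightly beyond $\kappa=2$ as well. Finally, $\varphi(L)\to-\pi$ as $\kappa\to\infty$. ∎

Fix an admissible $\kappa$. Constants may now depend on $M$ and $\kappa$, but not on $\delta$. We record five properties of $\gamma$.

**(S1)** *The quantity $\langle e^{i\theta},\gamma(\ell)\rangle$ equals $1$ at $\theta=\varphi(\ell)$ and exceeds $1$ for $\varphi(\ell)<\theta<u(\ell)$.*

Indeed, it equals $\sin(u(\ell)+\alpha(0)-\theta)/\sin\alpha(\ell)$.

**(S2)** *For $\theta\in[\varphi(\ell),0]$, the function $x\mapsto\langle e^{i\theta},\gamma(x)\rangle$ is concave on $[0,\ell]$. For $\theta=\varphi(\ell)$, it is at least $1$ there.*

Its derivative is $\cos(u(x)-\theta)$, and $u(x)-\theta$ increases within $[0,\pi)$. For the second claim, (S1) gives the bound at both endpoints.

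**(S3)** *There is a constant $c_1>0$ such that $\langle\gamma'(\ell),\gamma(x)-\gamma(\ell)\rangle\ge c_1(x-\ell)$ for $0\le\ell\le x\le L$.*

By (S1) and (S2), $\operatorname{Re}\gamma$ is concave and $\operatorname{Re}\gamma(L)>1=\operatorname{Re}\gamma(0)$. This proves the case $\ell=0$. The general case follows from the identity $\gamma(\ell+Xy)=Xe^{iu(\ell)}\gamma(y)$, where $X=1+\ell/\kappa^2$.

**(S4)** *$u(L)-u(4)<1.44<\pi/2$.*

Using $\ln(a/b)\le(a-b)/\sqrt{ab}$ for $a\ge b$, and then Cauchy–Schwarz,
$$u(L)-u(4)\le\frac{8.5\,\rho}{\sqrt{(\rho^2+13.5)(5+\rho^2)}}\le\frac{8.5}{\sqrt5+\sqrt{13.5}}<1.44 .$$

**(S5)** *If $0\le x-\ell\le4+2\ell/\kappa^2$, then $1-\langle e^{i\varphi(\ell)},\gamma(x)\rangle\ge(x-\ell)\cos\omega(\ell)$.*

The left side equals $\int_\ell^x\cos\big(u(y)-u(\ell)-\omega(\ell)\big)\,dy$. Moreover,
$$u(x)-u(\ell)\le\frac{x-\ell}{|\gamma(\ell)|}\le\frac2\kappa+\frac2{|\gamma(\ell)|}\le2\omega(\ell).$$

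We now choose the iterates. Let
$$q=\min\Big\{1.01,\ \big((M-1)(1-2/\kappa^2)\big)^{1/M}\Big\}.$$
Then $q\ge1$, with strict inequality when $\kappa>\kappa_M$.

**Lemma 7 (Escape Path).** *Let $z^\star=\gamma(0)$. There is a constant $c>0$ such that, for all small $\delta$, there are points $z_0,\dots,z_N$, $z_{N+1}=z_{N-1}$, and unit vectors $b_1,\dots,b_N$ with the following properties. Write $z_t-z_{t-1}=s_tn_t$ with $s_t>0$ and $|n_t|=1$.*

- **(i)** *$|z_0-z^\star|<\delta$. For all $t$, $|z_t-z^\star|\le15$ and $|z_t|\ge\kappa$. For $t\ge1$, $\langle n_t,z_t\rangle>1$.*
- **(ii)** *$\langle b_t,z\rangle\ge1$ for $z=z^\star$ and for $z=z_j$ with $j\le t-M$, whereas $\langle b_t,z_{t-1}\rangle<1-qs_t$.*
- **(iii)** *$\langle n_t,z_j-z_t\rangle\ge c|z_j-z_t|$ for $1\le t\le j<N$. Also, $\langle n_{N+1},z-z_{N+1}\rangle\ge c|z-z_{N+1}|$ for $z\in\{z^\star,z_0,\dots,z_{N-1}\}$.*
- **(iv)** *$s_t\le1.68$ for $t<N$, $s_N=s_{N+1}=2.1$, $s_t\le2s_{t+1}$, and $N=O(1/\delta)$. If $\kappa>\kappa_M$, then $N=O(\log\frac1\delta)$ and $s_t\ge c\max\{\delta,|z_t-z^\star|\}$.*
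- **(v)** *If $M=3$ and $\kappa$ is large, then $n_1,\dots,n_N$ have arguments in $[0,\pi/4]$.*

*Proof.* **Arc lengths.** Fix $\eta=\min\{c_1,0.1/(M+1)\}$ and let $\delta\le\eta$. Put $\ell_{1-M}=0$ and $\ell_t=\ell_{t-1}+h_t$, where
$$h_t=\begin{cases}\delta/M,&t\le0,\\ \min\{qh_{t-1},\eta\},&1\le t\le T,\\ 2.1\,(0.8)^{N-t},&T<t\le N.\end{cases}$$
Here $T$ is the first index with $\ell_T\ge4+M\eta$, and $N$ is chosen so that $h_T<h_{T+1}\le1.25\,h_T$. Then $\ell_{N-1}\le4.1+8.4=L$. Set $z_t=\gamma(\ell_t)$ for $t<N$. Since $0<u'\le\frac12$, these steps satisfy $h_t/2\le s_t<h_t$.

**The last step.** By (S1), there is a constant $c_2>0$ such that $\langle e^{i\theta},z^\star\rangle\ge1+2c_2$ for all $\theta\in[\varphi(4),\varphi(L)/2]$. Take
$$\theta=\varphi(\ell_{N-1})+\min\Big\{\frac{|\varphi(L)|}2,\ \frac{\min\{c_2,0.05\}}{|\gamma(L)|}\Big\},\qquad z_N=z_{N-1}-2.1\,e^{i\theta}.$$
Then $n_{N+1}=-n_N=e^{i\theta}$, and (S1) gives
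$$1<\langle n_{N+1},z_{N-1}\rangle\le1+\min\{c_2,0.05\}.$$
It follows that $\langle n_N,z_N\rangle\ge1.05$ and $|z_N|\ge|z_{N-1}|$.

**Parts (i), (iv) and (v).** For $t<N$, the argument of $n_t$ lies in $(u(\ell_{t-1}),u(\ell_t))$, so (S1) gives $\langle n_t,z_t\rangle>1$. The rest of (i) is immediate. For (iv), note that $h_t$ is nondecreasing. When $q>1$, it grows geometrically until it reaches a constant, so it is at least a constant multiple of $\ell_t$. Part (v) holds because $u(L)$ and $\theta+\pi$ tend to $0$ as $\kappa\to\infty$.

**Part (iii).** For $t\le T$, we have $|n_t-\gamma'(\ell_t)|\le\eta/2\le c_1/2$, so (S3) applies. For $T<t<N$, use (S4). For the last claim, the function $x\mapsto\langle e^{i\theta},\gamma(x)-z_{N-1}\rangle$ is concave by (S2), is at least $c_2$ at $0$, and vanishes at $\ell_{N-1}$. It is therefore at least $c_2(\ell_{N-1}-x)/L$.

**Part (ii).** Let $J=M-1$ for $t\le T$, and $J=\min\{M-1,4\}$ for $t>T$. Put $\ell=\ell_{t-1-J}$ and $b_t=e^{i\varphi(\ell)}$. The first claim is (S2). For the second, we apply (S5) to the arc of length $D=\ell_{t-1}-\ell$.

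If $t\le T$, then $D\le0.1$ and $\cos\omega(\ell)\ge\cos2\alpha(0)=1-2/\kappa^2$. Hence
$$D\cos\omega(\ell)\ge(M-1)\,q^{-(M-1)}h_t\,(1-2/\kappa^2)\ge qh_t>qs_t .$$

If $t>T$, then $\ell\ge4$, so $\alpha(\ell)\le\arcsin\frac14<14.5^\circ$. With $\Sigma=\sum_{j=1}^J0.8^j$, we have $\Sigma h_t\le D\le2.1\,\Sigma$. Using $\kappa\ge\kappa_M$ gives the following values.

| $M$ | $\Sigma$ | upper bound on $\omega(\ell)$ | lower bound on $\Sigma\cos\omega(\ell)$ |
|---|---|---|---|
| $3$ | $1.44$ | $45^\circ$ | $1.018$ |
| $4$ | $1.952$ | $50^\circ$ | $1.25$ |
| $\ge5$ | $2.3616$ | $60^\circ$ | $1.18$ |

The hypothesis of (S5) holds: $D<4$ if $M=3$, and $D<5<4+8/\kappa^2$ otherwise. In all cases $D\cos\omega(\ell)>1.01\,h_t\ge qs_t$. ∎

### A.3 Proof of Theorem 1(b)

By Lemma 6, we may decrease $\kappa$ to an admissible value, preserving $\kappa>\kappa_M$ if that held. We may also assume that $\delta$ is small.

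**The tasks.** For a small $\varepsilon\in(0,c)$ and $1\le t\le N+1$, define
$$n_t^\pm=e^{\pm i\varepsilon}n_t,\qquad p_t^\pm=\frac{n_t^\pm}{\langle n_t^\pm,z_t\rangle},\qquad o=\frac{n_N}{\langle n_N,z_N\rangle}.$$
By (i), these vectors lie in the unit disc once $\varepsilon$ is small enough. This is the only requirement on $\varepsilon$ that depends on $\delta$. A small constant $\varepsilon$ gives norms at most $2$.

*Pair $t$* consists of the following two samples, one for each sign.

| Index | Patches | Label | Task $m(t)$ |
|---|---|---|---|
| $t<N$ | $\{p_t^\pm,b_t,o\}$ | $+1$ | $t$-th task of the cyclic ordering |
| $t=N$ | $\{p_N^\pm,b_N\}$ | $+1$ | $N$-th task of the cyclic ordering |
| $t=N+1$ | $\{-p_{N+1}^\pm\}$ | $-1$ | $m(N-1)$ |

**Feasibility.** By (iii), pair $N+1$ holds at $z^\star$ and at every $z_j$ with $j<N$. Every other pair holds at $z^\star$ through $b_t$. So $\Theta^\star=z^\star$ is a joint solution of norm $\kappa$.

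For $j<N$, the point $z_j$ satisfies pairs $t\le j$ through $p_t^\pm$, by (iii). It satisfies pairs $j+M\le t\le N$ through $b_t$, by (ii). The point $z_N$ satisfies pair $N$ through $p_N^\pm$ and all earlier pairs through $o$. Hence $z_t\in\mathcal C_{m(t)}$ for $1\le t\le N+1$.

**Projections.** Let $B_t=\mathcal B_{(1+q)s_t/2}(z_{t-1})$. Whenever $p\in\{b_t,o\}$ is a patch of pair $t$,
$$\langle p,w\rangle<1-\tfrac12(q-1)s_t\qquad\text{for all }w\in B_t.\tag{3}$$
For $b_t$, this follows from (ii). For $o$, part (iii) gives $\langle n_N,z_{t-1}\rangle\le\langle n_N,z_{N-1}\rangle<-1$. The radius of $B_t$ is below $1.7$, so $\langle o,w\rangle\le0.7$.

Consequently, on a neighborhood of $B_t$, pair $t$ is equivalent to membership in the wedge
$$W_t=\{w:\ \langle n_t^+,w-z_t\rangle\ge0,\ \langle n_t^-,w-z_t\rangle\ge0\}.$$
The vector $n_t$ is interior to the cone spanned by $n_t^\pm$. So every point near $z_{t-1}$ projects onto $W_t$ at the apex $z_t$. Since $z_t\in\mathcal C_{m(t)}$, it is also the unique projection of such a point onto $\mathcal C_{m(t)}$.

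**The trap.** From an open neighborhood of $z_0$, the cyclic iterates are exactly $z_1,\dots,z_N$. At $z_N$ only pair $N+1$ fails, and at $z_{N-1}$ only pair $N$ fails. Every later iteration therefore stays in place or moves between these two points.

The numbers $\langle n_N,z_N\rangle$ and $\langle n_{N+1},z_{N-1}\rangle$ exceed $1$ and sum to $2.1$. For small $\varepsilon$, it follows that $\langle p_N^\pm,z_{N-1}\rangle$ and $\langle p_{N+1}^\pm,z_N\rangle$ are below $-0.9$. Also $\langle b_N,z_{N-1}\rangle<-1.1$ by (ii). Thus $F\ge1.9$ at both points. There are $2(N+1)$ samples, so (iv) completes the proof. ∎

**Higher degrees.** Use the construction with an admissible $\kappa'<\kappa$. Replace each margin $g$ by $\operatorname{sign}(\tilde g)|\tilde g|^r$, where $\tilde g(w)=\min\{g(w),|w|/\kappa'\}$. This only adds the constraint $|w|\ge\kappa'$, which every $z_t$ satisfies, so the trajectory is unchanged. Since $\tilde g(z^\star)=1$, the new margins are $r(1+R)^{r-1}$-Lipschitz on $\mathcal B_R(z^\star)$. For a small constant $R<1$, the condition number is at most $\kappa$. Multiplying the negative values of the margins by $2^r$ does not affect this ball and restores $F\ge3/2$ in the trap.

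### A.4 Proof of Proposition 2

Multiply each patch by its label. Each $\mathcal C_m$ is then a finite union of polyhedra, each defined by inequalities $\langle p,w\rangle\ge1$. Call $1-\langle p,\Theta^\star\rangle$ the *deficit* of $p$. By pigeonhole, there is $\sigma=(8\kappa)^{-j}$, with $1\le j\le P+1$, such that no deficit lies in $(\sigma,8\kappa\sigma]$. Let $Z=(1+2\sigma)\Theta^\star\in\mathcal C^\star$. Then $\Theta_0\in\mathcal B_{3\kappa\sigma}(Z)$.

Let $\Theta'$ be a projection of a point $\Theta$ of this ball. Then $\|\Theta'-\Theta^\star\|\le8\kappa\sigma$. The patches defining a polyhedron that contains $\Theta'$ therefore have deficits at most $8\kappa\sigma$, and hence at most $\sigma$. They satisfy $\langle p,Z\rangle\ge(1+2\sigma)(1-\sigma)\ge1+\sigma/2$, so the polyhedron contains $\mathcal B_{\sigma/2}(Z)$. Since $\Theta'$ is the projection of $\Theta$ onto this convex set,
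$$\|\Theta'-Z\|^2\le\|\Theta-Z\|^2-\sigma\|\Theta'-\Theta\|.$$
The iterates stay in the ball and their path has finite length. The limit lies in every $\mathcal C_m$. ∎

## Appendix B. Proofs for Section 3

We first treat $M=3$. Use the planar construction with a fixed large parameter $\kappa_0\ge200$ and a small constant $\varepsilon$. By Lemma 7(v),
$$\operatorname{Re}z_t\ge1,\qquad\langle n_t^\pm,z_j-z_t\rangle\ge\tfrac12(s_{t+1}+\dots+s_j)\quad(1\le t<j\le N).\tag{4}$$
So the patch $o$ is unnecessary, and we delete it. Below, $O(\cdot)$ hides constants independent of $\delta$ and of a large constant $\Lambda$, which is fixed last.

**Embedding.** Let $\varsigma=(1,1,-1)$. When $A_j\triangleq\varsigma_ja_j>0$ for all $j$, the network depends only on $V=(v_1,v_2,v_3)$, where $v_j=A_jw_j$. Write $\|V\|=\max_j\|v_j\|$.

View $\mathbb R^6$ as three planar blocks $x[1],x[2],x[3]$, and let $E_j$ be the inclusion of block $j$. Put $V(z)=(E_1z,E_2z,E_3z)$ and $\mathcal P=\{V(z):z\in\mathbb R^2\}$. Replace each planar input $\{p,p'\}$ by $(p-p',p',-p')$, taking $p'=p$ for singletons. At $V(z)$, the network outputs $\max\{\langle p,z\rangle,\langle p',z\rangle\}$.

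**Lemma 8 (Weight Sharing from Data).** *Let $\mathcal N=\{V:\|V-V(z^\star)\|\le30\}$. For large $\Lambda$, there are $64$ samples of norm $O(\Lambda)$ that hold at $V(z^\star)$ and at every $V(z_t)$. Every $V\in\mathcal N$ that satisfies them has $d(V,\mathcal P)=O(\|V-V(z^\star)\|/\Lambda)$.*

*Proof.* Let $e=z^\star/\kappa_0$ and $\iota=(1,0)$. For a set $S$ of neurons, put $v_S=\sum_{j\in S}\varsigma_jv_j$ and $X_S=\{x:\sum_{j\in S}\varsigma_jx[j]=0\}$. We use five sets, each with a base point in $X_S$.

| $S$ | $\{1,3\}$ | $\{2,3\}$ | $\{1,2,3\}$ | $\{1\}$ | $\{2\}$ |
|---|---|---|---|---|---|
| Base point | $(e,-e,e)$ | $(-e,e,e)$ | $(e,e,2e)$ | $(0,-e,-e)$ | $(-e,0,-e)$ |

For each $S$, form eight test vectors $x$ by adding $\pm\frac14$ times an element of an orthonormal basis of $X_S$ to the base point. If $|S|\ge2$, include the samples $(\Lambda x-yE_3\iota,\,y)$ for $y=\pm1$. If $S=\{j\}$, include $(\Lambda x+E_j\iota,\,+1)$.

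Suppose block $j$ of the base point is nonzero. Then $|\langle z^\star,x[j]\rangle|\ge150$, and on $\mathcal N$ the number $\langle v_j,x\rangle$ differs from $\langle z^\star,x[j]\rangle$ by at most $90$. For large $\Lambda$, neuron $j$ is therefore active exactly when $j\in S$. The remaining case is $S=\{j\}$, where we use that $[a]_+\ge1$ if and only if $a\ge1$. On $\mathcal N$, each constraint thus has the form
$$\Lambda\psi(V)+\psi_0(V)\ge1,\qquad\psi(V)=y\langle v_S,x\rangle.$$
Here $\psi$ and $\psi_0$ are linear and independent of $\Lambda$, with $\psi(V(z))=0$ and $\psi_0(V(z))=\operatorname{Re}z$. Feasibility follows from (4) and $\operatorname{Re}z^\star=1$.

We claim that if $\psi(V)\ge0$ for all $64$ functionals, then $V\in\mathcal P$. The first three sets give $v_S\perp X_S$. So, for some planar vectors $\zeta,\zeta',z$,
$$v_1-v_3=(\zeta,0,-\zeta),\qquad v_2-v_3=(0,\zeta',-\zeta'),\qquad v_1+v_2-v_3=(z,z,-z).$$
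Hence $v_1=(z,z-\zeta',\zeta'-z)$, which is orthogonal to the base point for $S=\{1\}$. The eight inequalities for that set force $v_1\perp X_{\{1\}}$, so $\zeta'=z$. Symmetrically $\zeta=z$, and thus $V=V(z)$.

By compactness of the unit sphere of $\mathcal P^\perp$, we get $d(V,\mathcal P)=O(\max_\psi(-\psi(V)))$. For feasible $V\in\mathcal N$, we have $-\Lambda\psi(V)\le\psi_0(V-V(z^\star))$, which proves the lemma. ∎

Add these samples to every task. We track the layer imbalances $I_j=a_j^2-\|w_j\|^2$, familiar from gradient flow (Du et al., 2018). Call $\Theta$ *regular* if all $A_j>0$, all $I_j\ge\Lambda^2$, and $\max_jI_j\le3\min_jI_j$. Let $\xi=\min\{(q-1)/10,(\sin\varepsilon)/4\}$.

**Lemma 9 (One Step).** *Let $\Lambda$ be large and $1\le t\le N+1$. Suppose that $\Theta$ is regular and $\|V-V(z_{t-1})\|\le\xi s_t$. Then every projection $\Theta'$ of $\Theta$ onto task $m(t)$ is regular and satisfies $\|V'-V(z_t)\|=O(s_t/\Lambda)$.*

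*Proof.* Write $s=s_t$. Keeping the output weights and moving to $V(z_t)$ is feasible, at distance $O(s/\Lambda)$. Hence $A_j'/A_j=1+O(s/\Lambda^2)$, and the signs are preserved. The vectors $\tilde v_j=A_j'w_j$ satisfy $\|\tilde v_j-E_jz_{t-1}\|\le2\xi s$.

*Reduction to the plane.* Let $\mu_j\propto(A_j')^{-2}$ sum to $1$. Since $\|w_j\|=O(1/\Lambda)$, regularity gives $\mu_j\ge1/9$. Compare $\Theta'$ with the feasible point that has the same output weights and realizes $V(z_t)$:
$$\sum_j\mu_j\|v_j'-\tilde v_j\|^2\le\sum_j\mu_j\|E_jz_t-\tilde v_j\|^2\le(1+2\xi)^2s^2.\tag{5}$$
So $\|V'-V(z_{t-1})\|\le4s$. By Lemma 7(i) and (iv), $V'\in\mathcal N$ and $\|V'-V(z^\star)\|=O(s)$. Lemma 8 provides $z$ with $\|V'-V(z)\|=O(s/\Lambda)$.

Let $\tilde z=\sum_j\mu_jE_j^\top\tilde v_j$, so that $|\tilde z-z_{t-1}|\le2\xi s$. As a function of $z$, the sum $\sum_j\mu_j\|E_jz-\tilde v_j\|^2$ equals $|z-\tilde z|^2$ plus a constant. Thus (5) gives
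$$|z-\tilde z|^2\le|z_t-\tilde z|^2+O(s^2/\Lambda).\tag{6}$$

*The corner resets the error.* By (6), $|z-z_{t-1}|\le(1+5\xi)s$, so $z\in B_t$. The point $z$ satisfies pair $t$ up to an error $O(s/\Lambda)$. By (3), it cannot do so through $b_t$. It is therefore within $O(s/\Lambda)$ of the wedge $W_t$, and
$$\langle n_t,z-z_t\rangle\ge\sin\varepsilon\,|z-z_t|-O(s/\Lambda).$$
Expanding (6),
$$O(s^2/\Lambda)\ge2\langle z-z_t,z_t-\tilde z\rangle\ge2s(\sin\varepsilon-2\xi)|z-z_t|-O(s^2/\Lambda).$$
Hence $|z-z_t|=O(s/\Lambda)$, as claimed.

*Regularity persists.* Let $\Delta$ denote the change from $\Theta$ to $\Theta'$. Rescaling $(a_j',w_j')$ to $(\lambda a_j',w_j'/\lambda)$ preserves feasibility. Optimality at $\lambda=1$ gives $a_j'\Delta a_j=\langle w_j',\Delta w_j\rangle$. It follows that
$$\Delta I_j=\|\Delta w_j\|^2-(\Delta a_j)^2,\qquad|\Delta a_j|=O(\Lambda^{-2})\|\Delta w_j\|.$$
Also, $A_j'\|\Delta w_j\|=\|v_j'-\tilde v_j\|$ is within $3\xi s$ of $s$. Therefore
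$$\frac{s^2}{2I_j}\le\Delta I_j\le\frac{2s^2}{I_j}.$$
In particular, each $I_j$ increases. If $I_j\le2I_i$, then $I_j'\le2I_i+1\le3I_i'$. Otherwise $\Delta I_j\le2\Delta I_i$, which preserves $I_j\le3I_i$. ∎

*Proof of Theorem 3.* Fix $\Lambda$ so large that the error in Lemma 9 is at most $\xi s_t/2$. Let $\Theta^\star$ realize $V(z^\star)$ with $A_j=2\Lambda$. The point realizing $V(z_0)$ with the same output weights is at distance less than $\delta$ from $\Theta^\star$. An open neighborhood of it satisfies the hypotheses of Lemma 9 for $t=1$.

Since $s_t\le2s_{t+1}$, the lemma applies to steps $1,\dots,N$. It then applies to any number of alternations between steps $N+1$ and $N$. Repeating the task that caused the last move does nothing. The third task also does nothing. Its $64$ shared samples already hold, and by (4) its pairs hold with constant slack at $z_{N-1}$ and $z_N$. For large $\Lambda$, this slack exceeds the error, and $F\ge1.9-O(1/\Lambda)\ge3/2$ from step $N$ on.

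The constant $\Lambda$ does not depend on $\delta$. So the input norms, $\|\Theta^\star\|$ and $G$ are bounded by absolute constants. For $M>3$, add tasks that contain only the $64$ shared samples. They never move an iterate after the first step. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4(a)

Put $\delta_0=\frac1{40}\min\{R,\varrho\}$ and $d_t=d(\Theta_t,\mathcal C^\star)$.

**Lemma 10 (Finite Length and Error Bound).** *Suppose $\|\Theta_t-\Theta^\star\|\le5\delta_0$ and $d\triangleq d_t\le2\delta_0$. Under any ordering, the path from $\Theta_t$ has length at most $5\kappa d$, and for all $j\ge t$,*
$$\|\Theta_j-\Theta_t\|\le4d,\qquad d_j\le2d,\qquad d_j\le5\kappa\max_md(\Theta_j,\mathcal C_m).$$

*Proof.* Assume $d>0$, and let $Y$ be a nearest point of $\mathcal C^\star$ to $\Theta_t$. Then $\|Y\|\le\frac54\|\Theta^\star\|$. Define
$$Z=\Big(1+\frac d{\|Y\|}\Big)Y,\qquad\sigma=\frac{4rd}{5\|\Theta^\star\|}.$$
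Homogeneity gives $g_i(Z)\ge1+\sigma$ for all $i$. We also have $\Theta_t\in\mathcal B_{2d}(Z)$, $\mathcal B_{4d}(Z)\subset\mathcal B_{17\delta_0}(\Theta^\star)$, and $8\beta d^2\le\sigma/2$.

Let $\Theta\in\mathcal B_{2d}(Z)$, and let $\Theta'\in\mathcal B_{4d}(Z)$ be a projection of it at distance $s$. Active constraints satisfy $\langle\nabla g_i(\Theta'),\Theta'\rangle=r>0$, so the Mangasarian–Fromovitz condition holds. The KKT conditions give
$$\Theta'-\Theta=\sum_{i\text{ active}}\lambda_i\nabla g_i(\Theta'),\qquad\lambda_i\ge0,\qquad\sum_i\lambda_i\ge s/G.$$
By smoothness, $\langle\nabla g_i(\Theta'),Z-\Theta'\rangle\ge\sigma-8\beta d^2\ge\sigma/2$ for active $i$. Hence
$$\|\Theta'-Z\|^2\le\|\Theta-Z\|^2-\sigma s/G .$$
The iterates stay in $\mathcal B_{2d}(Z)$, and their path has length at most $4d^2G/\sigma=5\kappa d$.

For the last inequality, let $\Theta\in\mathcal B_{2d}(Z)$, $D=\max_md(\Theta,\mathcal C_m)$ and $\lambda=2GD/\sigma$. If $\lambda\le1$, then smoothness and $g_i(\Theta)\ge1-GD$ give
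$$g_i\big((1-\lambda)\Theta+\lambda Z\big)\ge1-GD+\lambda(\sigma-2\beta d^2)\ge1 .$$
So $d(\Theta,\mathcal C^\star)\le2d\lambda=5\kappa D$. If $\lambda>1$, the same bound follows from $Z\in\mathcal C^\star$. ∎

Applying the lemma at $t=0$ shows that its hypotheses hold at every $t$. A cycle from $\Theta_j$ has length at least $d_j/(5\kappa)$. A random step from $\Theta_j$ has expected length at least $d_j/(5\kappa M)$. The bound on path length therefore gives
$$\sum_{i\ge0}d_{t+iM}\le25\kappa^2d_t\quad\text{(cyclic)},\qquad\sum_{j\ge t}\mathbb Ed_j\le25M\kappa^2\,\mathbb Ed_t\quad\text{(random)}.$$
In both cases, some $j\in[t,t+50M\kappa^2]$ has $\mathbb Ed_j\le\frac12\mathbb Ed_t$. Iterate this $\lfloor k/(50M\kappa^2)\rfloor$ times, and use $d_k\le2d_j$ for $k\ge j$. The bound on $F$ follows from Lipschitz continuity. ∎

### C.2 Proof of Theorem 4(b)

Use the tasks of Appendix A.3 with an admissible $\kappa'\in(\kappa_M,\kappa)$. Let $a$ be the vector of patch values of a sample. Replace its maximum by the sparsemax smoothing (Martins and Astudillo, 2016):
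$$H(a,\mu)=\max_{\pi\in\text{simplex}}\Big\{\langle\pi,a\rangle+\frac\mu2(1-\|\pi\|^2)\Big\},\qquad\mu=\nu|w|.$$
The resulting model is $1$-homogeneous. We have $\max a\le H\le\max a+\mu/2$, and $H=\max a$ when one entry leads all others by at least $\mu$. Samples with a single patch are unchanged.

The gradient of $H$ in $(a,\mu)$ is $(\pi,\frac12(1-\|\pi\|^2))$, where $\pi$ is the projection of $a/\mu$ onto the simplex. On its support $S$, we have $\pi_j=1/|S|+(a_j-\bar a_S)/\mu$, where $\bar a_S$ is the mean over $S$. So $\pi$ is continuous and piecewise smooth, with derivatives of size $O(1/\mu)$. On $\mathcal B_{\kappa'/2}(z^\star)$, the model is therefore $(1+\nu/2)$-Lipschitz and $O(1/\nu)$-smooth.

Take $\nu$ to be a small constant multiple of $\delta$. By Lemma 7(iv), $3\mu\le(q-1)s_t$ on each $B_t$. Margins do not decrease, so all feasibility claims persist. If a positive sample of pair $t$ has $H\ge1$ on $B_t$, then $\max a\ge1-\mu/2$. By (3), the patch $p_t^\pm$ leads by at least $\mu$, so $H=\max a$. Pair $t$ thus defines the same wedge on $B_t$, and the trajectory is unchanged. In the trap, $F\ge1.9-\mu/2\ge3/2$.

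Given a large $\beta$, choosing $\delta$ to be a suitable constant multiple of $1/\beta$ proves the claim. For $\kappa\ge3$, use one fixed $\kappa'$ with three tasks, and let tasks $4,\dots,M$ be copies of task $3$. The constant is then absolute. ∎

### C.3 Proof of Theorem 4(c)

Take $f(x;w)=\langle x,w\rangle$ and $x_\pm=(\pm\sqrt{1-\kappa^{-2}},\,\kappa^{-1})$, both with label $+1$. Task $1$ is $\{x_+\}$, every other task is $\{x_-\}$, and $\Theta^\star=(0,\kappa)$. Start on the line $\langle x_-,w\rangle=1$, outside $\mathcal C^\star$.

The nearest joint solution is always $\Theta^\star$, and each switch between the two samples multiplies the distance to it by $1-2/\kappa^2$. The number of switches is at most twice the number of visits to task $1$. This proves the cyclic bound, and Jensen's inequality gives the random one. ∎
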